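# The Critical Speed of Change Point Identification under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the discontinuities of a step function may move if a learner is to locate them from noisy, adaptively chosen evaluations. For a fixed function with jumps of size $\Delta$ and spacing $s$, Graf and Thuot showed that the cost of finding them is set by the energy $s\Delta^2$. We show that the energy is also a critical speed. Let the change points move arbitrarily, by at most $v$ per query, and put $\rho=v/(s\Delta^2)$. Fix their number, the precision and the confidence. While $\rho$ is below a constant, the minimax sample complexity keeps its static order $1/(s\Delta^2)$. Once $\rho$ exceeds a second constant, it is multiplied by a power of $1/s$. When $v$ is at most a small multiple of $s$, the exponent is of order exactly $\rho$. No logarithmic factor separates the two regimes. The upper bound comes from a recursive test that gathers evidence about a change point while it moves. The lower bound comes from a random trajectory whose posterior stays diffuse under every sampling rule.

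## 1 Introduction

Searches for abrupt transitions are run one experiment at a time, and the system under study need not hold still. A specimen ages, an instrument drifts, and the load at which a network saturates changes with its traffic. The experimenter wants to know where the transitions are when the search ends.

We study this question in the bandit change point model (Hayashi et al., 2019; Lazzaro and Pike-Burke, 2025a,b). A learner evaluates a step function on $[0,1]$ with noise, and must locate its $m$ change points within $\eta$ with probability $1-\delta$. Suppose that the jumps have size $\Delta$ and the smallest spacing is $s$. Graf and Thuot (2026) showed that, up to logarithmic factors, the expected budget is a localization cost $m\Delta^{-2}\log(1/(\delta\eta))$ plus a detection cost
$$H_{\mathrm{detect}}=\frac1{s\Delta^2}.$$
They call $s\Delta^2$ the *energy*. It is a length $s$ divided by a number of queries $\Delta^{-2}$, so it has the units of a speed.

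Now let the change points move by at most $v$ per query. A run of $H_{\mathrm{detect}}$ queries can be treated as static only if $vH_{\mathrm{detect}}\lesssim s$, that is, $v\lesssim s^2\Delta^2$. A learner who waits at one location to confirm a candidate needs about $\Delta^{-2}\log(1/s)$ queries there, which suggests the condition $v\lesssim s\Delta^2/\log(1/s)$. We show that neither condition is necessary.

**Open questions.** (i) Up to what speed does the static sample complexity persist? (ii) How does the complexity grow beyond that speed?

**Contributions.** Write $\rho=vH_{\mathrm{detect}}$, and regard $m\ge2$ as fixed.

1. We give an algorithm, `Track`, that attains the static rate whenever
$$v\lesssim \Delta^2\min\Big\{s,\ \frac{\eta}{\log(1/\delta)}\Big\}$$
(Theorem 1). At speed of order $s\Delta^2$, a change point may travel of order $1/s$ spacings during the run.
2. When $\rho$ exceeds a numerical constant, every algorithm loses a power of $1/s$. For $v\le s$ it needs $H_{\mathrm{detect}}\,s^{-c\rho}$ queries, even at constant precision and confidence (Theorem 3). The linear growth of the exponent is correct (Theorem 2).
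3. The second term of the minimum cannot be dropped either. Beyond it, the budget is at least polynomial in $1/\delta$ (Proposition 1).

**Adaptive sensing of moving signals.** The closest dynamic model is that of Castro and Tánczos (2019). They test for a sparse signal whose active coordinates jump to uniformly random places with probability $q$ per step. With one active coordinate among $K$ and about $K$ samples, the amplitude required is roughly $\sqrt{q\log K}$. Reading $1/q$ as the dwell time $s/v$ gives the logarithmic condition above. Our change points cannot jump, and we use this to remove the logarithm for every trajectory.

**Search and tracking.** Kaspi et al. (2018) and Zhou and Hero (2022) locate a target of unknown velocity with queries to sets. Emamjomeh-Zadeh et al. (2020) follow a changing target with feedback that indicates a correction. In our problem, two nearby opposite jumps affect only the queries that fall between them. McCulloch and Nahum (2026) use renormalization arguments and simulations to study phase transitions in tracking a diffusing particle, in two and three dimensions, from a spatially extended measurement field.

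**Unpredictable paths.** These were introduced by Benjamini et al. (1998) and refined by Häggström and Mossel (1998). Arias-Castro et al. (2008) used them as priors for detecting a path in a fully observed lattice. Our prior adapts the Häggström–Mossel construction. The new step is to control high moments of the posterior when the observer chooses where to look.

**Outline.** Section 2 defines the model. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses them. The appendices contain the proofs.

## 2 Problem formulation and notation

At time $t\ge1$ the learner chooses $x_t$ and observes $y_t=f_t(x_t)+\varepsilon_t$. The $\varepsilon_t$ are independent standard Gaussian variables, and
$$f_t(x)=\mu_0+\sum_{i=1}^m\Delta_i\mathbf 1\{x\ge x_i^*(t)\}.$$
Write $X(t)=(x_1^*(t),\dots,x_m^*(t))\in(0,1)^m$, and let $\|\cdot\|$ be the maximum norm. A query outside $[0,1]$ is made at the nearest endpoint, where $f_t$ has the same value. We write $d_t(y)=\min_i|y-x_i^*(t)|$.

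The class $\mathcal M(v)$ consists of the environments whose deterministic jumps and trajectories satisfy, for all $i$ and $t$,
$$|\Delta_i|\ge\Delta,\qquad x_{i+1}^*(t)-x_i^*(t)\ge s,\qquad \|X(t+1)-X(t)\|\le v .$$
The learner knows the class and may randomize. It stops at a time $\mathcal T\ge1$ and returns $\hat X\in\mathbb R^m$.

**Definition 1.** An algorithm is *correct* if, in every environment of $\mathcal M(v)$,
$$\mathbb P\big(\mathcal T<\infty,\ \|\hat X-X(\mathcal T)\|\le\eta\big)\ge1-\delta .$$
The sample complexity $T^*(v)$ is the infimum, over correct algorithms, of $\sup_{\mathcal M(v)}\mathbb E[\mathcal T]$.

The function $T^*$ is nondecreasing. Throughout, we assume
$$m\ge2,\quad 0<\Delta\le1,\quad v\le1,\quad ms\le\tfrac1{200},\quad \eta\le\tfrac1{200},\quad \delta\le e^{-4}.$$
The letters $c,C$ denote positive numerical constants, and $C_m$ depends only on $m$. Their values may change from line to line.

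## 3 Algorithmic method and guarantees

A *radius* is a number $r_k=4^ks/16$ with $k\in\mathbb Z$. Let $\tau=2\lceil200/\Delta^2\rceil$.

### 3.1 Detection of a moving change point

The first routine decides whether a change point lies near $y$. At small radii it is an endpoint test, as in Graf and Thuot (2026). At large radii it draws random candidates and drops poor ones early, as in sequential thresholding (Malloy and Nowak, 2014). Since a true candidate moves away, it is confirmed on larger and larger windows by the routine itself.

> **Algorithm 1: `Detect`$(y,r_k)$**
>
> If $k\le0$, make one *probe*: sample $\tau/2$ times at each of $y\pm2r_k$. Answer yes if the two averages differ by at least $\Delta/2$, and no otherwise.
>
> If $k\ge1$, run up to $Q=24\cdot4^k$ trials of the following form.
> 1. Draw $z$ uniformly from $[y-2r_k,y+2r_k]$.
> 2. Call `Detect`$(z,r_0)$, …, `Detect`$(z,r_{k-1})$ in order. Abandon the trial as soon as at least half of its answers so far are no.
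>
> Stop and answer yes if a trial finishes without being abandoned, or once $2Q$ probes have been made, counting those inside recursive calls. Otherwise answer no.

**Lemma 1.** *Let $r$ be a radius with $v\tau\le\min(r,r_0)/192$. A call to `Detect`$(y,r)$ started at time $t$ uses at most $48\tau\max(1,r/r_0)$ samples. With probability at least $1-2^{-8}$, it answers yes if $d_t(y)\le r$ and no if $d_t(y)\ge3r$.*

The duration is linear in $r$. Any additional logarithm here would reappear in the admissible speed.

### 3.2 Simultaneous localization

The second routine searches near a set $S$ of at most $7m$ points. It returns a vector in $\mathbb R^m$ or a failure symbol $\bot$. Let $\kappa$ be the least odd integer with $1800m\,8^{-\kappa}\le2^{-15}$, and put
$$B=1800m\cdot\kappa\cdot48\tau\le C\,m\log m/\Delta^2 .$$

> **Algorithm 2: `Snapshot`$(S,\ell)$**, for a radius $\ell$
> 1. Put $r=\ell/64$. For each $z\in r\mathbb Z$ within $2\ell$ of $S$, call `Detect`$(z,r)$ $\kappa$ times. Let $S'$ be the set of $z$ with a majority of yes answers. If $|S'|>7m$, return $\bot$.
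> 2. If $r\le r_0$, split $S'$ at its gaps longer than $7r$. If there are exactly $m$ groups, return their leftmost points in order. Otherwise return $\bot$.
> 3. If $r>r_0$, call `Snapshot`$(S',r)$ three times. If two outputs are vectors within $r$ of each other, return one of these two. Otherwise return $\bot$.

A call started at time $t$ is *valid* if both of the following hold:

- any vector it returns is within $\ell/16$ of $X(t)$;
- it returns a vector if every $x_i^*(t)$ is within $\ell$ of $S$.

**Lemma 2.** *If $vB\le\min(\ell,r_0)/256$, then `Snapshot`$(S,\ell)$ uses at most $B\max(1,\ell/r_0)$ samples and is valid with probability at least $1-2^{-14}$.*

### 3.3 Main algorithm and guarantees

The outer loop shrinks its windows after a success and enlarges them after a failure. This device is familiar from noisy binary search (Feige et al., 1994) and quantized control (Brockett and Liberzon, 2000).

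Let $\ell_*$ be the largest radius at most $\min(r_0,\eta)$, and let $\ell_1$ be the smallest radius at least $1$. Put $L=\lceil\log(1/\delta)\rceil+1$.

> **Algorithm 3: `Track`**
>
> Start from the state $(Y,\ell)=((\frac12,\dots,\frac12),\ell_1)$. A *step* runs `Snapshot` at radius $\ell$ on the set of coordinates of $Y$, and obtains $Y'$.
> - If $Y'\ne\bot$ and $\|Y'-Y\|\le2\ell$, *accept*: move to $(Y',\max(\ell/4,\ell_*))$. If $\ell=\ell_*$, call $Y'$ a *report*.
> - Otherwise *reject*: move to $(Y,4\ell)$.
>
> Make $\lceil\log_2(\ell_1/\ell_*)\rceil$ initial steps, then continue in phases of $2L$ steps. Stop after the first phase that yields more than $L$ reports and uses at most $3LB$ samples. Return the coordinatewise median of that phase's reports.

**Theorem 1.** *If*
$$v\le\frac{c\,\Delta^2}{m\log m}\min\Big\{s,\frac\eta{\log(1/\delta)}\Big\},$$
*then `Track` is correct, and in every environment of $\mathcal M(v)$,*
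$$\mathbb E[\mathcal T]\le C\,m\log m\,\Big(H_{\mathrm{detect}}+\frac1{\Delta^2}\log\frac1{\delta\eta}\Big).$$

The algorithm does not use $v$, and the proof needs only independent 1-subGaussian noise.

**Intuition.** Searching a window of width $\ell\ge s$ takes about $\ell/(s\Delta^2)$ queries. In that time a change point moves by at most about $\rho\ell$. Each pass therefore multiplies the uncertainty by about $\rho$, whatever the scale. For small $\rho$, the passes contract.

For large $\rho$, a learner can still guess a short piece of the trajectory and wait for unusually informative noise.

**Theorem 2.** *If $v\le s/(32m)$ and $\eta\ge s\lceil\log((8/s)^m/\delta)\rceil$, then*
$$T^*(v)\le\Delta^{-2}(s\delta)^{-C_m(1+\rho)}.$$

## 4 Lower bounds

**Theorem 3.** *Let $\bar\rho=\Delta^{-2}\log(1+v/s)$. If $\rho\ge C$, then*
$$T^*(v)\ge H_{\mathrm{detect}}\;s^{-c\bar\rho}.$$
*One always has $\bar\rho\ge\log(1+\rho)$, and $\bar\rho\ge\rho\log2$ when $v\le s$.*

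*Sketch of proof.* Two opposite jumps form a pulse of width $s$, which follows a random trajectory. Given its past, its position $k$ steps later lies in any given interval of length $s$ with probability $q(k)\lesssim(s/(vk))^{3/4}$, for $k<2/v$. From $2/v$ steps on, the position is independent of that past.

An observation changes the posterior in proportion to the posterior probability that the query hit the pulse. Its effect $k$ steps later is damped by a power of $q(k)$. This gives a recursion for the $p$-th moment of the posterior, which is stable up to $p\asymp\bar\rho$. Hence, in a period of about $1/v$ queries, the posterior concentrates with probability at most of order $s^{p/4}$. A correct algorithm has to wait for this event. A simple random walk would not serve here, because its profile $k^{-1/2}$ decays too slowly for the recursion.

**Proposition 1.**

1. *$T^*(0)\ge c\,\big(H_{\mathrm{detect}}+\Delta^{-2}\log(1/(\delta\eta))\big)$.*
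2. *If $v\ge24\eta\Delta^2/\log(1/\delta)$, then $T^*(v)\ge c\,\delta^{-1/4}\Delta^{-2}\log(1/\delta)$.*

Combining these statements gives the transition.

**Corollary 1.** *Fix $m,\Delta,\eta,\delta,\rho$, and let $v=\rho s\Delta^2$. For all sufficiently small $s$,*
$$c\le\frac{T^*(v)}{H_{\mathrm{detect}}}\le C_m\qquad\text{if }\rho\le\frac c{m\log m},$$
$$s^{-c\rho}\le\frac{T^*(v)}{H_{\mathrm{detect}}}\le s^{-C_m\rho}\qquad\text{if }C\le\rho\le\frac1{32m\Delta^2}.$$

## 5 Discussion

**Comparison with Graf and Thuot (2026).** In the static model, halving the energy doubles the detection cost. Under motion at a fixed speed, this remains true in order of magnitude until the energy falls to the order of the speed. From there on, the inverse energy appears in the exponent of $1/s$. The hard instance is the pair of opposite jumps from their lower bound, set in motion.

**Optimality.** For fixed $m$, Theorem 1 and Proposition 1 determine $T^*(v)$ up to constants throughout the range of Theorem 1. Above the critical speed, Corollary 1 determines the exponent up to constants.

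**Limitations.** The two thresholds differ by a factor of order $m\log m$, and we do not prove that there is a single critical value of $\rho$. Unlike the static algorithm of Graf and Thuot, ours needs $m$, $s$ and $\Delta$, and it is guaranteed only on $\mathcal M(v)$. Our bounds use the smallest jump and the smallest spacing, rather than the individual energies. The constants were chosen to simplify the proofs and are too large for practical use.

## References

- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
- I. Benjamini, R. Pemantle, Y. Peres (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.
- R. Brockett, D. Liberzon (2000). Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control* 45.
- R. Castro, E. Tánczos (2019). Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals. *Bernoulli* 25.
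- E. Emamjomeh-Zadeh, D. Kempe, M. Mahdian, R. Schapire (2020). Interactive learning of a dynamic structure. *ALT*.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- M. Graf, V. Thuot (2026). The sample complexity of multiple change point identification under bandit feedback. arXiv:2605.13252.
- O. Häggström, E. Mossel (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* 26.
- S. Hayashi, Y. Kawahara, H. Kashima (2019). Active change-point detection. *ACML*.
- Y. Kaspi, O. Shayevitz, T. Javidi (2018). Searching with measurement dependent noise. *IEEE Trans. Inform. Theory* 64.
- W. Krakowiak, J. Szulga (1988). Hypercontraction principle and random multilinear forms. *Probab. Theory Related Fields* 77.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
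- J. Lazzaro, C. Pike-Burke (2025a). Fixed-budget change point identification in piecewise constant bandits. arXiv:2501.12957.
- J. Lazzaro, C. Pike-Burke (2025b). Fixed-confidence multiple change point identification under bandit feedback. *ICML*.
- M. Malloy, R. Nowak (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* 60.
- E. McCulloch, A. Nahum (2026). Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.
- L. Zhou, A. Hero (2022). Resolution limits of non-adaptive 20 questions search for a moving target. arXiv:2206.08884.

## A Proofs of upper bounds

Probabilities concerning a call are conditional on the history before it. We often use the following union bound. If each of $j$ successive events has conditional probability at most $\epsilon$ given the past, then
$$\mathbb P(\text{at least } i \text{ of them occur})\le2^j\epsilon^{\,i}.\tag{1}$$

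### A.1 Proof of Lemma 1

The bound on the number of samples is enforced by the algorithm. By the assumption on $v$, each change point moves by at most $r/4$ during a call at radius $r$.

**Base case $r\le r_0$.** If $d_t(y)\le r$, one change point stays inside $(y-2r,y+2r)$. The others stay outside the closed interval, because $s\ge16r$. If $d_t(y)\ge3r$, all of them stay outside it. The difference of the averages thus has mean $\Delta_i$ for some $i$ in the first case, and mean $0$ in the second. The error probability is at most $2\exp(-\tau\Delta^2/32)\le2^{-17}$.

Now let $k\ge1$, and assume the lemma for smaller radii. Interrupting a recursive call at the cap of $2Q$ probes can only prevent it from answering and reduce its cost. So the upper bounds below remain valid in the presence of the cap.

**Case $d_t(y)\le r_k$.** Some change point stays within $5r_k/4$ of $y$. At the start of any trial, $z$ falls within $r_0$ of it with probability $2r_0/(4r_k)=4^{-k}/2$. If this happens, then at the start of `Detect`$(z,r_j)$ its distance from $z$ is at most
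$$r_0+\sum_{0\le i<j}r_i/4\le r_j .$$
By induction and (1), such a trial is abandoned with probability at most $\sum_{j\ge1}2^j2^{-4j}=1/7$. So each trial is abandoned with conditional probability at most $1-4^{-k}/4$. The answer is no with probability at most $(1-4^{-k}/4)^Q\le e^{-6}<2^{-8}$.

**Case $d_t(y)\ge3r_k$.** Every call made in a trial starts at a time $u$ with
$$d_u(z)\ge3r_k-2r_k-r_k/4=3r_{k-1}.$$
To survive $j$ calls, a trial needs a yes from its first probe and at least $(j-1)/2$ further yes answers. By induction and (1), this has probability at most $2^{-17}8^{1-j}$. Therefore some trial finishes without being abandoned with probability at most
$$Q\,2^{-17}8^{1-k}\le96\cdot2^{-17}.$$
The expected number of probes that a trial makes after its first is at most
$$\sum_{j\ge1}2^{-17}8^{1-j}\cdot48\cdot4^j=384\cdot2^{-17}.$$
Reaching the cap requires at least $Q$ such probes in total. By Markov's inequality, this has probability at most $384\cdot2^{-17}$. The answer is thus yes with probability at most $480\cdot2^{-17}<2^{-8}$. ∎

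### A.2 Proof of Lemma 2

Step 1 examines at most $7m\cdot257\le1800m$ points, so it uses at most $B\max(1,r/r_0)$ samples. If $r>r_0$, induction bounds the total by $4Br/r_0\le B\ell/r_0$. This proves the bound on the duration. It follows that each change point moves by at most $\ell/256=r/4$ during the call.

The hypothesis of Lemma 1 holds at radius $r$, because $B\ge48\tau$. By (1) and the choice of $\kappa$, both of the following hold with probability at least $1-2^{-15}$:

- every examined $z$ with $d_t(z)\le r/2$ belongs to $S'$;
- every $z\in S'$ has $d_t(z)<13r/4$.

Work on this event. The second property gives $|S'|\le7m$. If every $x_i^*(t)$ is within $\ell$ of $S$, the first property shows that each is within $r/2$ of $S'$.

Suppose $r\le r_0$, so that $s\ge16r$. Points of $S'$ near the same change point are less than $6.5r$ apart. Points near different change points are more than $9.5r$ apart. Hence the groups correspond to distinct change points, and a returned vector is within $13r/4<\ell/16$ of $X(t)$. If all change points are within $\ell$ of $S$, there are $m$ groups. The call is valid.

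Suppose $r>r_0$. By induction, at least two of the three recursive calls are valid, except with probability $3\cdot2^{-28}$. A vector returned by a valid one is within $r/16+r/4=5r/16$ of $X(t)$.

Any pair of the calls contains a valid one. So the vector finally returned is within $r+5r/16<\ell/16$ of $X(t)$. If all change points were within $\ell$ of $S$ at time $t$, they stay within $3r/4$ of $S'$. Two valid calls then return vectors at distance at most $5r/8$, so the output is not $\bot$.

The failure probability is at most $2^{-15}+3\cdot2^{-28}\le2^{-14}$. ∎

### A.3 Proof of Theorem 1

For $c$ small enough, the hypothesis gives
$$vB\le\ell_*/256,\qquad 3LBv\le\eta/2 .$$
Lemma 2 therefore applies to every step. During a step at radius $\ell$, the change points move by at most $\ell/256$. Call a step valid if its `Snapshot` is valid.

**A potential.** At the start of a step, at time $t$, put $R=\|Y-X(t)\|$ and
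$$V=\begin{cases}\ell&\text{if }R\le\ell,\\ 16R^2/\ell&\text{if }R>\ell,\end{cases}
\qquad W=\frac V{\ell_*}\mathbf 1\{V>\ell_*\}.$$
Note that $V\ge\max(R,\ell)^2/\ell\ge\ell$. A superscript $+$ denotes the value at the next step.

- A valid accepted step has $R^+\le\ell/16+\ell/256\le\ell/4$. Hence $V^+=\max(\ell/4,\ell_*)$.
- A valid step with $R\le\ell$ is accepted. So a valid rejected step has $R>\ell$ and $R^+\le\frac{257}{256}R$. Hence $V^+\le\max(4\ell,4(R^+)^2/\ell)\le V/3$.
- Any step has $R^+\le4\max(R,\ell)$ and $\ell/4\le\ell^+\le4\ell$. Hence $V^+\le2^{10}V$.

Thus $W^+\le W/3$ after a valid step, and $W^+\le2^{10}(W+1)$ always. By Lemma 2,
$$\mathbb E[W^+\mid\text{past}]\le W/2+1/16.\tag{2}$$
After $k$ further steps, the conditional mean of the potential is therefore at most $2^{-k}W+1/8$.

A step uses at most $B(1+W\ell_*/r_0)\le B(1+W)$ samples. A valid step with $W=0$ yields a report, and $W>0$ implies $W>1$.

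**Number of phases.** Let $\Sigma$ be the sum of $W+\mathbf 1\{\text{step not valid}\}$ over the steps of a phase. If $\Sigma<L$, the phase has more than $L$ reports and uses at most $3LB$ samples, so the algorithm stops. Given the history before the phase, with potential $W$ at its start,
$$\mathbb E[\Sigma]\le2W+L/4+2^{-13}L\le2W+L/3 .$$
Let $a_j$ be the probability that phase $j$ is run. Let $w_j$ be the expectation of its initial potential times the indicator that it is run. Markov's inequality and (2) give
$$a_{j+1}\le a_j/3+2w_j/L,\qquad w_{j+1}\le4^{-L}w_j+a_j/8 .$$
Since $L\ge5$, we get $a_{j+1}+w_{j+1}\le(a_j+w_j)/2$. The very first step has potential $W_1=\ell_1/\ell_*$, so the initial steps ensure $w_1\le9/8$. Hence $\sum_ja_j\le6$.

**Correctness.** By (1), a phase has at least $L/2$ steps that are not valid with conditional probability at most $2^{2L}2^{-7L}$. This happens in some phase with probability at most $6\cdot32^{-L}\le\delta$.

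Otherwise, more than half of the final reports come from valid steps. Each of these is within $\ell_*/16+3LBv\le\eta$ of $X(\mathcal T)$. So is the coordinatewise median.

**Budget.** The total number $N$ of steps satisfies $\mathbb E N\le\lceil\log_2(\ell_1/\ell_*)\rceil+12L$. Summing (2) up to $N\wedge k$ and letting $k\to\infty$ gives
$$\mathbb E\sum_{n\le N}W_n\le2W_1+\mathbb EN/8 .$$
Since $\ell_1<4$, it follows that $\mathbb E[\mathcal T]\le B(2\,\mathbb EN+128/s)$. Finally, $\mathbb EN\le C\log(1/(s\delta\eta))$ and $\log(1/s)\le1/s$. ∎

### A.4 Proof of Theorem 2

Put
$$K=\Big\lceil\log\frac{(8/s)^m}\delta\Big\rceil,\quad n=\Big\lfloor\min\Big(\frac s{32mv},\frac1{\Delta^2}\Big)\Big\rfloor,\quad\theta=\Delta\sqrt{n/2},\quad a=\frac{2m+2}\theta .$$
Then $n\ge1$, $\theta^2\le1/2$ and $1\le a^2\le C_m(1+\rho)$.

Let $\xi$ be standard Gaussian, and let $g(x)=\mathbb P(|x+\xi|\ge a)$, which increases with $|x|$. We have
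$$g(\theta)=e^{-\theta^2/2}\,\mathbb E\big[\cosh(\theta\xi)\mathbf 1\{|\xi|\ge a\}\big]\ge\tfrac12e^{2m+7/4}g(0)\ge e\,4^mg(0).\tag{3}$$
Write $\Gamma=\prod_ig(\Delta_i\sqrt{n/2})$.

**The algorithm.** An *attempt* draws $Y_1$ uniformly from $[0,1]^m$, and independent increments $Y_{j+1}-Y_j$ uniformly from $[-s/2,s/2]^m$. In round $j=1,\dots,K$, it samples $n$ times at both endpoints of each window $[Y_{j,i}-s/4,\,Y_{j,i}+s/4]$.

The round is passed if $Y_{j,i+1}-Y_{j,i}\ge3s/4$ for all $i$, and if in each window the endpoint averages differ by at least $a\sqrt{2/n}$. Every attempt runs all $K$ rounds, and it succeeds if all are passed. The algorithm stops at the first successful attempt and returns its $Y_1$.

Attempts start at deterministic times and are independent. During one round, the change points move by at most $2mnv\le s/16$.

**Probability of success.** Let $t_j$ be the start of round $j$. The event $\|Y_1-X(t_1)\|\le s/8$ has probability at least $(s/8)^m$. Given $Y_1,\dots,Y_j$ with $\|Y_j-X(t_j)\|\le s/8$, the same inequality holds for $j+1$ with probability $4^{-m}$.

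When it holds in round $j$, window $i$ contains exactly change point $i$ throughout the round, and the round is passed with probability $\Gamma$. So an attempt succeeds with probability at least
$$\alpha=(s/8)^m4^{-mK}\Gamma^K .$$

**Probability of a wrong success.** Fix $Y_1,\dots,Y_K$ satisfying the spacing conditions. During a round, each change point visits at most one window, and each window is visited by at most one change point. The mean endpoint difference is $0$ in an unvisited window. It is at most $|\Delta_i|$ in absolute value in a window visited by change point $i$.

Suppose all windows are visited in some round $j$. They are then visited in the order of the change points, so $\|Y_j-X(t_j)\|\le5s/16$. It follows that $Y_1$ is within $Ks\le\eta$ of $X$ at the end of the attempt.

So if $Y_1$ is a wrong answer, every round has an unvisited window. By (3), each round is then passed with probability at most $\Gamma/(e4^m)$. A wrong success has probability at most $\Gamma^K(e4^m)^{-K}\le\delta\alpha$.

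Each attempt is therefore wrong with probability at most $\delta$ given that it succeeds, and the algorithm is correct. Its expected budget is at most $2mnK/\alpha$. The theorem follows from $n\le\Delta^{-2}$, $\Gamma\ge g(0)^m\ge e^{-Cma^2}$ and $K\le C_m\log(1/(s\delta))$. ∎

## B Proofs of lower bounds

All lower bounds use *pulse environments*. Given a trajectory $z_t\in[1/8,3/4]$ with $|z_{t+1}-z_t|\le v$, put jumps $\Delta$ and $-\Delta$ at $z_t$ and $z_t+s$. Put fixed jumps $\Delta$ at $7/8+is$ for $1\le i\le m-2$, and let $\mu_0=0$. This environment belongs to $\mathcal M(v)$. After subtracting the known fixed part, the observations are
$$y_t=\Delta\,\mathbf 1\{z_t\le x_t<z_t+s\}+\varepsilon_t .$$

### B.1 An unpredictable trajectory

Let $J=\lfloor\log_2(1/s)\rfloor$. Define time scales and amplitudes by
$$n_j=2^js/v,\quad A_j=2^{3j/4}s/16\quad(0\le j\le J),\qquad n_{J+1}=1/v,\quad A_{J+1}=1/2 .$$
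Let $U_{j,i}$, for $0\le j\le J+1$ and $i\ge0$, be independent and uniform on $[0,1]$. Let $\Phi_j$ be the piecewise linear function with $\Phi_j(i)=U_{j,i}$. Define
$$Z_t=\frac18+\sum_{j=0}^{J+1}A_j\,\Phi_j(t/n_j).$$
We have $\sum_jA_j/n_j\le\frac v2+\frac v{16}\sum_{j\ge0}2^{-j/4}\le v$ and $\sum_{j\le J}A_j\le1/8$. So every realization of $Z$ is an admissible trajectory.

Fix an algorithm, and let it keep querying $0$ after it stops. Let $\mathcal F_u$ be generated by its internal randomness and $y_1,\dots,y_u$. Let $\mathcal G_u$ be generated by its internal randomness, by $\varepsilon_1,\dots,\varepsilon_u$, and by all $U_{j,i}$ with $i\le\lfloor u/n_j\rfloor+1$. Then $Z_1,\dots,Z_u$ are $\mathcal G_u$-measurable, and $\mathcal F_u\subseteq\mathcal G_u$.

**Lemma 3.** *Let $q(k)=\min\{1,\,32(4n_0/k)^{3/4}\}$.*

1. *$Z_t$ has density at most $4$.*
2. *If $t-u\ge2/v$, then $Z_t$ is independent of $\mathcal G_u$.*
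3. *If $1\le t-u<2/v$ and $I$ is an interval of length $s$, then $\mathbb P(Z_t\in I\mid\mathcal G_u)\le q(t-u)$.*
4. *$\sum_{k\ge1}q(k)^{3/2}\le Cs/v$.*

*Proof.* Each $\Phi_j(t/n_j)$ is a convex combination of two independent uniform variables, so it has density at most $2$. Taking $j=J+1$ gives claim 1.

If $t-u\ge2n_j$, both of these variables have index at least $\lfloor u/n_j\rfloor+2$. They are then independent of $\mathcal G_u$ and the other layers taken together. Since every $n_j\le1/v$, claim 2 follows.

For claim 3, let $k=t-u$. If $k<2n_0$, then $q(k)=1$. Otherwise $j=\lfloor\log_2(k/(2n_0))\rfloor$ lies in $[0,J]$ and satisfies $2n_j\le k$. Conditioning also on the other layers bounds the probability by
$$2s/A_j=32\cdot2^{-3j/4}\le32(4n_0/k)^{3/4}.$$
Claim 4 follows by comparison with an integral, because $\frac34\cdot\frac32>1$. ∎

### B.2 Increments of the posterior

Let $\Pi_u=\mathbb P(\cdot\mid\mathcal F_u)$, and define
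$$E_u=\{Z_u\le x_u<Z_u+s\},\qquad b_u=\Pi_{u-1}(E_u),$$
$$\Lambda_u=\Delta y_u-\frac{\Delta^2}2,\qquad\zeta_u=\frac{e^{\Lambda_u}-1}{1+b_u(e^{\Lambda_u}-1)} .$$
For any event $F$ determined by the trajectory, Bayes' formula gives
$$\Pi_u(F)-\Pi_{u-1}(F)=\gamma_u(F)\,\zeta_u,\qquad\gamma_u(F)=\Pi_{u-1}(F\cap E_u)-b_u\Pi_{u-1}(F).\tag{4}$$

For a random vector $M$, write $\|M\|_{(p)}=(\mathbb E\sum_i|M_i|^p)^{1/p}$. The next lemma is a hypercontractive inequality, proved by the usual symmetrization argument (compare Krakowiak and Szulga, 1988).

**Lemma 4.** *Let $p\ge4$ be even. Let $M_t=M_0+\sum_{u\le t}g_u\zeta_u$, where $M_0$ is deterministic and each $g_u$ is a bounded $\mathcal F_{u-1}$-measurable vector. Then $M$ is a martingale, and*
$$\|M_t\|_{(p)}^2\le\|M_0\|_{(p)}^2+\sigma^2\sum_{u\le t}\|g_u\|_{(p)}^2,\qquad\sigma^2=Cp\Delta^2e^{2p\Delta^2}.$$

*Proof.* Condition on $\mathcal F_{u-1}$. The density of $y_u$ with respect to the standard Gaussian law is $1+b_u(e^{\Lambda_u}-1)$. Hence $\zeta_u$ has mean zero.

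Moreover, $|\zeta_u|\le e^{|\Lambda_u|}-1\le|\Lambda_u|e^{|\Lambda_u|}$ and $|\Lambda_u|\le\Delta(|\varepsilon_u|+1/2)$. By Cauchy–Schwarz, for $2\le k\le p$,
$$(\mathbb E|\zeta_u|^k)^{1/k}\le C\Delta\sqrt k\,e^{p\Delta^2}.$$
Let $\zeta'$ be a conditionally independent copy of $\zeta_u$. The odd moments of $\zeta_u-\zeta'$ vanish. So for real $a$ and $g$, Jensen's inequality gives
$$\mathbb E(a+g\zeta_u)^p\le\mathbb E\big(a+g(\zeta_u-\zeta')\big)^p\le a^p+\sum_{j=1}^{p/2}\binom p{2j}a^{p-2j}\big(Cj\Delta^2e^{2p\Delta^2}g^2\big)^j .$$
The bounds $\binom p{2j}\le(\frac{ep}{2j})^{2j}$ and $\binom{p/2}j\ge(\frac p{2j})^j$ give $\binom p{2j}j^j\le\binom{p/2}j(e^2p/2)^j$. By the binomial theorem,
$$\mathbb E(a+g\zeta_u)^p\le(a^2+\sigma^2g^2)^{p/2}.$$
Apply this to each coordinate, sum, and remove the conditioning. Minkowski's inequality with exponent $p/2$, for the product of $\mathbb P$ and counting measure, yields
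$$\|M_u\|_{(p)}^2\le\|M_{u-1}\|_{(p)}^2+\sigma^2\|g_u\|_{(p)}^2.\qquad∎$$

### B.3 Proof of Theorem 3

Put $w=v/s=\rho\Delta^2$. The two stated bounds on $\bar\rho$ follow from the concavity of the logarithm and $\Delta\le1$.

Let $c_0\le1/4$ be a small numerical constant, and let $p$ be the largest even integer at most $c_0\bar\rho$. Once $c_0$ is fixed, the assumption $\rho\ge C$ makes $p$ as large as we wish. In particular, $p\ge8$ and $p\ge c_0\bar\rho/2$. Using $\log(1+w)\le w/\sqrt{1+w}$, we obtain
$$\sigma^2\le Cc_0\sqrt{1+w}\,\log(1+w)\le Cc_0\,v/s.\tag{5}$$

**Step 1: queries rarely hit the pulse.** Cover $[0,1]$ by disjoint consecutive half-open cells of length $s$. Define
$$D_t=\big\|\big(\Pi_{t-1}(Z_t\in I)\big)_{I}\big\|_{(p)}^2,$$
where $I$ ranges over the cells. The point $x_t$ is $\mathcal F_{t-1}$-measurable, and $(x_t-s,x_t]$ meets at most two cells. Therefore $\|b_t\|_{(p)}^2\le4D_t$, whatever the sampling rule.

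Fix $t$, and apply Lemma 4 to $M_u=(\Pi_u(Z_t\in I))_I$ for $u\le t-1$. By (4), its coefficients are $g_u=(\gamma_u(Z_t\in I))_I$. Since $E_u\in\mathcal G_u$, we may replace $\mathbf 1\{Z_t\in I\}$ by $\mathbb P(Z_t\in I\mid\mathcal G_u)$ in both terms of $\gamma_u$.

Lemma 3 then gives $g_u=0$ if $t-u\ge2/v$. Otherwise each coordinate of $g_u$ has absolute value at most $b_uq(t-u)$, and these absolute values sum to at most $2b_u$. Hence
$$\|g_u\|_{\ell_p}^2\le\|g_u\|_{\ell_4}^2\le2b_u^2\,q(t-u)^{3/2}.$$
Similarly, $M_0$ is a probability vector with entries at most $4s$, so $\|M_0\|_{\ell_p}^2\le8s^{3/2}$. Lemma 4, claim 4 of Lemma 3 and (5) yield
$$D_t\le8s^{3/2}+8\sigma^2\sum_{u<t}q(t-u)^{3/2}D_u\le8s^{3/2}+Cc_0\max_{u<t}D_u .$$
For $c_0$ small, induction on $t$ gives $D_t\le16s^{3/2}$. Thus
$$\|b_t\|_{(p)}^2\le64s^{3/2}\qquad\text{for all }t.\tag{6}$$

**Step 2: the posterior stays close to the prior.** Fix any interval $I$ and any time $t$. Apply Lemma 4 to the scalar martingale
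$$M_u=\Pi_u(Z_t\in I)-\mathbb P(Z_t\in I),\qquad u\le t .$$
Its coefficients are bounded by $b_u$. By claim 2 of Lemma 3, at most $3/v$ of them are nonzero. So (5) and (6) give
$$\|M_t\|_{(p)}^2\le\sigma^2\cdot\frac3v\cdot64s^{3/2}\le Cc_0\sqrt s\le\frac{\sqrt s}{64}$$
for $c_0$ small. Doob's inequality gives
$$\mathbb P\Big(\max_{u\le t}|M_u|\ge\tfrac14\Big)\le2^{-p}s^{p/4}.\tag{7}$$

**Step 3: the algorithm must wait.** Let $h=\lceil1/(200v)\rceil$ and $K=\lfloor2^ps^{-p/4}/400\rfloor$. Apply (7) to the times $t\in\{h,2h,\dots,Kh\}$ and to the 49 intervals $I_k=[k/50,(k+2)/50]$, $0\le k\le48$. Each $I_k$ has prior probability at most $4/25$. So outside an event of probability at most $1/8$,
$$\Pi_u(Z_t\in I_k)\le1/2\qquad\text{for all these }t,k\text{ and all }u\le t .$$

Given $1\le u\le Kh$, let $t$ be the least multiple of $h$ with $t\ge u$. Then $|Z_t-Z_u|\le1/200$. For any $x$, the event $|Z_u-x|\le\eta$ implies $|Z_t-x|\le1/100$. This in turn implies $Z_t\in I_k$ for some $k$ depending only on $x$.

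Conditioning on $\mathcal F_u$ on each event $\{\mathcal T=u\}$, we conclude that
$$\mathbb P\big(\mathcal T\le Kh,\ |\hat X_1-Z_{\mathcal T}|\le\eta\big)\le\tfrac12+\tfrac18 .$$
A correct algorithm therefore has $\mathbb P(\mathcal T>Kh)\ge1/4$ under the prior. Hence
$$T^*(v)\ge Kh/4\ge c\,2^ps^{-p/4}/v .$$
Finally, $1/v=H_{\mathrm{detect}}/\rho$ and $\rho/\bar\rho=w/\log(1+w)\le1+w\le2/s$. For $p$ large enough, this gives
$$T^*(v)\ge c\,\frac{2^p}{\bar\rho}\,H_{\mathrm{detect}}\,s^{1-p/4}\ge H_{\mathrm{detect}}\,s^{-p/8}.$$
Since $p\ge c_0\bar\rho/2$, the theorem follows. ∎

### B.4 Proof of Proposition 1

Let $\mathbb P_z$ be the law under a pulse resting at $z$, and let $\mathrm{kl}$ be the binary relative entropy. We use data processing and the divergence decomposition (Lattimore and Szepesvári, 2020, Chapter 15). The latter says that the divergence between two runs is half the expected sum of the squared differences of the means at the queried points.

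**Claim 1.** Let a correct algorithm have expected budget at most $T_0$ on $\mathcal M(0)$. Comparing $\mathbb P_{1/4}$ with $\mathbb P_{3/4}$ gives
$$T_0\Delta^2/2\ge\mathrm{kl}(1-\delta,\delta)\ge c\log(1/\delta).$$
Next, truncate the run after $\lfloor4T_0\rfloor$ queries. Let $F_z$ be the event that it has stopped with $|\hat X_1-z|\le\eta$. By Markov's inequality, $\mathbb P_z(F_z)\ge1/2$.

Let $\bar{\mathbb P}$ be the law with no pulse, and draw $z$ uniformly from $[1/4,3/4]$. The average of $\bar{\mathbb P}(F_z)$ is at most $4\eta\le1/50$. Any fixed point lies in the pulse with probability at most $2s$. By convexity,
$$2T_0\Delta^2\ge\mathbb E_z\mathrm{KL}(\mathbb P_z,\bar{\mathbb P})\ge\mathrm{kl}(\tfrac12,4\eta)\ge c\log(1/\eta),$$
$$4T_0s\Delta^2\ge\mathbb E_z\mathrm{KL}(\bar{\mathbb P},\mathbb P_z)\ge\mathrm{kl}(\tfrac1{50},\tfrac12),$$
where $\mathbb E_z$ denotes the average over $z$. Averaging the three lower bounds on $T_0$ proves the claim.

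**Claim 2.** Let $n=\lfloor\log(1/\delta)/(4\Delta^2)\rfloor$. Then $n\ge\log(1/\delta)/(8\Delta^2)$, so $nv\ge3\eta$. For $j\ge1$, let $\mathbb Q_j$ be the law under the admissible trajectory
$$z_t=\tfrac14+3\eta\min\{1,(t/n-j+2)_+\}.$$
Let $F_j=\{(j-1)n<\mathcal T\le jn,\ |\hat X_1-\frac14|\le\eta\}$. Correctness gives $\mathbb Q_j(F_j)\le\delta$.

Up to time $jn$, the mean functions under $\mathbb P_{1/4}$ and $\mathbb Q_j$ differ at no more than $2n$ times, and by at most $\Delta$. The likelihood ratio of these first $jn$ observations therefore has second moment at most $e^{2n\Delta^2}\le\delta^{-1/2}$ under $\mathbb Q_j$. By Cauchy–Schwarz, $\mathbb P_{1/4}(F_j)\le\delta^{1/4}$.

Take $K=\lfloor\delta^{-1/4}/2\rfloor\ge\delta^{-1/4}/4$. Then
$$\mathbb P_{1/4}(\mathcal T>Kn)\ge1-\delta-K\delta^{1/4}\ge1/4 .$$
Hence $T^*(v)\ge Kn/4$, which proves the claim. ∎
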